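# On-Line Set-Covering between Random and Adversarial Arrival Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unweighted on-line set-covering in the model of Ausiello, Bourgeois, Giannakos and Paschos, where all $n$ elements eventually arrive and each reveals the contents of the sets containing it. Under an adversarial order the best competitive ratio has order $\sqrt n$. We determine how far this ratio can be improved when, at every step, no remaining element is more than $R$ times as likely to arrive as another. With no restriction on running time or on the number of sets, the optimum expected ratio for $1\le R\le n$ is
$$\Theta\Big(\sqrt{R\Lambda}+\frac{\Lambda}{\ln(2+\Lambda/R)}\Big),\qquad \Lambda=\ln(en/R).$$
For $R=o(\log n)$ we also find the leading constant. In particular, the optimum ratio under a uniformly random order is $(1+o(1))\ln n/\ln\ln n$. The lower bounds hold for randomized algorithms and come from a single construction. The matching algorithms are deterministic.

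*Key words:* on-line algorithm, set-covering, random order, biased order, competitive ratio, lower bound

## 1. Introduction

Suppose that a library buys its journals in bundles. When a reader asks for a missing title, the librarian looks up the bundles that offer it, sees everything they contain, and must buy one at once. Every title will be requested sooner or later, and the librarian wants to buy few bundles. Her difficulty is that she learns of a bundle only when one of its titles is requested.

Ausiello, Bourgeois, Giannakos and Paschos [2] showed that, with $n$ titles, she can be forced to buy about $\sqrt n$ times as many bundles as necessary, and that a greedy rule does no worse. Their adversary holds back almost all the titles while a few chosen ones are requested. Real readers are not so well coordinated. Their requests are not uniformly random either, since some titles are more popular than others.

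In this paper we assume that popularities differ by a factor of at most $R$. For every $R$ between $1$ and $n$ we determine, up to an absolute constant, the best guarantee available to a decision maker with unlimited computing power.

## 2. Preliminaries and Related Work

An instance consists of a ground set $C$ of $n$ elements and a family $\mathcal S$ of $m$ subsets covering $C$. We write $k^*$ for the size of a minimum cover. We use model $\mathcal M_2$ of [2]. The instance is fixed but unknown, and all its elements arrive, one at a time. Each arrival reveals the names and contents of all the sets containing the arriving element. This element must be covered before the next one arrives, and chosen sets are never removed. An element is *critical* if it is uncovered when it arrives.

We allow an algorithm to choose any revealed set. This gives it no extra power, since a choice can be postponed until an arriving element needs it.

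Let $R\ge1$. An arrival order is *$R$-biased* if at every step, conditionally on the past, the next element has a distribution $p$ satisfying
$$p(x)\le R\,p(x')\quad\text{for all elements }x,x'\text{ that have not arrived.}$$
The distribution may depend on the instance and on the algorithm's earlier decisions, and the algorithm is not told it. The case $R=1$ is the uniformly random order.

A special case is a *weighted order*, or Plackett–Luce order [10]. Here each element has a fixed weight in $[1,R]$, and the next element is drawn from the remaining ones with probability proportional to its weight. Our lower bounds use only weighted orders. Our upper bounds hold for all $R$-biased orders.

The *competitive ratio* is the worst-case value of $\mathbf E[k]/k^*$, where $k$ is the number of chosen sets. Let $\rho(n,R)$ be the best ratio achievable by a randomized algorithm, of unrestricted running time, on instances with at most $n$ elements under $R$-biased orders. Our main result, Theorem 4, determines its order of magnitude for $1\le R\le n$. The table gives some cases, with $0<\epsilon<1$ fixed.

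| Bias | $\rho(n,R)$ |
|---|---|
| $R=1$ | $(1+o(1))\ln n/\ln\ln n$ |
| $R=o(\log n)$ | $(1+o(1))\ln n/\ln((\ln n)/R)$ |
| $\ln n\le R\le n^{1-\epsilon}$ | $\Theta(\sqrt{R\log n})$ |
| $R=n$ | $\Theta(\sqrt n)$ |

We also show that the greedy algorithm of [2], with worst-case tie-breaking, has ratio $\Theta(\sqrt R\log n)$ for $R\le n^{1-\epsilon}$. It therefore misses the optimum by an unbounded factor throughout that range.

Most work on on-line set-covering concerns other information models. Alon et al. [1] obtain ratio $O(\log m\log n)$ when the set system is known and an unknown part of it is requested. The closest work on arrival orders is that of Gupta, Kehne and Levin [5], where the order is uniformly random and only the names of the sets are revealed. They obtain ratio $O(\log mn)$ and prove an information-theoretic lower bound of $\Omega(\log n)$. The first line of the table shows that revealing the contents breaks this barrier, whatever the value of $m$.

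Doron-Arad and Naor [4] prove a random-order lower bound of $\Omega(m^{1/3})$ in the model of [1]. Hebbar et al. [6] weaken the adversary by giving the algorithm a random sample in advance, and their bounds depend on $m$. Restricting an adversary to a class of distributions goes back to Koutsoupias and Papadimitriou [9]. Non-uniform orders were studied for secretary problems in [8].

We borrow several ideas. The use of a large, late-revealed set to cover misleading elements comes from [2], as does the first step in the proof of Theorem 2. Levels of geometrically decreasing size are a familiar way of controlling a random order, used for instance in [4]. Our algorithms are analyzed through an alternative between covering and learning, in the spirit of [5].

Section 3 treats the greedy algorithm. Section 4 contains the general lower bound and the algorithms that match it. Section 5 gives a consequence for dominating sets and some open questions.

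## 3. Simple Bounds for the Greedy Algorithm

Throughout, $U$ denotes the set of currently uncovered elements, including those the algorithm has not yet seen. Between steps, no element of $U$ has arrived. For the upper bounds we fix an optimum cover and assign each element to one of its sets that contains it. This partitions $C$ into $k^*$ *classes*.

Algorithm `TAKE-LARGEST-ON-FUTURE-ITEMS` of [2], which we call `GREEDY`, covers each critical element by a set containing as many elements of $U$ as possible. The harmonic analysis of the off-line greedy algorithm [7] adapts as follows.

**Proposition 1** *Under any $R$-biased order, `GREEDY` has competitive ratio at most $\sqrt R\,(1+\ln n)$.*

**Proof.** Consider a step with $U\ne\emptyset$, and let $\mu$ be the least probability of a remaining element. Suppose that class $i$ has $x_i$ uncovered elements, of total probability $a_i$. Then $\mu x_i\le a_i\le R\mu x_i$, and the Cauchy–Schwarz inequality gives
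$$\sum_i a_ix_i\ge\frac{\mu|U|^2}{k^*},\qquad \sum_i a_ix_i\ge\frac{p(U)^2}{R\mu k^*}.$$
Taking the geometric mean, $\sum_i a_ix_i\ge p(U)|U|/(k^*\sqrt R)$.

A critical element of class $i$ causes at least $x_i$ elements to be covered. Hence the potential $1+1/2+\dots+1/|U|$ falls in expectation by at least $p(U)/(k^*\sqrt R)$. The expected cost of the step is $p(U)$, and the initial potential is at most $1+\ln n$. ■

**Proposition 2** *Fix $0<\epsilon<1$. For $1\le R\le n^{1-\epsilon}$, `GREEDY` with worst-case tie-breaking has competitive ratio $\Omega(\sqrt R\log n)$ under $R$-biased orders.*

**Proof.** Let $n$ be large and $r=\lfloor\sqrt R\rfloor+1$, so that $2\le r\le2\sqrt R$. Take $C=\{1,\dots,n\}$. Multiples of $r$ are *heavy* and have weight $R$. The other elements are *light* and have weight $1$. Deal the heavy elements cyclically, in increasing order, into four sets, and the light elements into four more. Thus $k^*\le8$.

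Add all *decoys* $T\cup\{x\}$ of the following two kinds:

1. $r|T|\le\min T$, with $x$ arbitrary;
2. $|T|\le\min T$, with $x$ and all elements of $T$ light.

These conditions are preserved if $T$ is replaced by the $|T\cap U|$ largest uncovered elements (largest uncovered light elements, for the second kind). So one of the best decoys containing a given critical element consists of such a top segment $T$ and at most one further element, called a *stray*. We break ties in its favor.

Let $a$ be the least element of any segment chosen so far, with $a=n+1$ initially. Follow the algorithm for $s=\lfloor\epsilon r(\ln n)/72\rfloor$ critical elements, stopping early if $a<n^{1-\epsilon/2}$. Until we stop, $s+1=o(a/r)$.

We first check by induction that only decoys are chosen. Let $b$ be the largest uncovered element and $b'$ the largest uncovered light element. Both are at least $a/2$. Since segments are taken from the top, every heavy element up to $b$, and every light element up to $b'$, is uncovered or is a stray.

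The heavy elements in $(b/2,b]$ therefore supply a decoy with $(1-o(1))b/(2r)$ uncovered elements. Each of the four heavy sets has at most $b/(4r)+1$. Likewise, the light elements in $(b'/2,b']$ supply a decoy with $(1-o(1))(1-1/r)b'/2$ uncovered elements, against at most $(1-1/r)b'/4+2$ for each of the four light sets. So the next choice is again a decoy.

At least $b/(2r)$ heavy elements are uncovered. The next critical element is thus light with probability at most $2r/R\le8/r$.

Suppose that the next choice lowers $a$ to $a'$. For a decoy of the first kind, $a-a'-s\le a'/r$, so $\ln(a/a')\le2/r$. For the second kind, which requires a light critical element, $(a-a'-1)/2-s\le a'$, so $\ln(a/a')\le2$. Hence $\ln a$ falls in expectation by at most $18/r$ per critical element, and by at most $\epsilon(\ln n)/4$ in total.

An early stop requires a fall of more than $\epsilon(\ln n)/2$. By Markov's inequality, `GREEDY` chooses at least $s$ sets with probability at least $1/2$. Its ratio is at least $s/16$. ■

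## 4. The Optimum Ratio under Biased Orders

### 4.1. *Lower bound for arbitrary algorithms*

Our instances have $L$ levels, whose important elements can all be covered by the same $K$ sets. The algorithm has to deal with each level before it learns which elements of the later levels are important, and so it pays for each level separately.

**Theorem 1** *Let $R\ge1$, and let $K,L,q,W,c_0,\dots,c_{L-1}$ be positive integers. Put*
$$P_d=c_0c_1\cdots c_d,\qquad A=\sum_{d=0}^{L-1}\frac{P_d-1}{W^d},\qquad B=\sum_{d=0}^{L-1}\frac1{P_d}.$$
*For every randomized on-line algorithm there are an instance and a weighted order, with weights in $\{1,R\}$, such that*
$$|C|=qKW^{L-1}\sum_{d=0}^{L-1}\frac{P_d}{W^d},\qquad k^*\le K+L,\qquad \mathbf E[k]\ge\frac{KL}{AK/R+B+1/q}.$$

**Proof.** We construct a random instance and bound the cost averaged over it. Put $M=qK$.

*The construction.* Each level $j\in\{1,\dots,L\}$ consists of $M$ *groups*. A group of level $j$ has one *cell* for every word $y_1\dots y_j$ with $y_i\in\{1,\dots,c_{j-i}\}$. Each cell of level $j$ has $W^{L-j}$ elements. The ground set is the disjoint union of all cells, and it has the stated size.

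Independently in each group, choose a uniformly random *secret word* and call its cell *marked*. Elements of marked cells have weight $R$, and all others have weight $1$. The family $\mathcal S$ contains two kinds of sets.

- A *public set* is any union of cells with exactly $q$ cells from each level.
- For $1\le i\le L$, the *private set* $Y_i$ is the union of the cells whose word first differs from the secret word of their group at position $i$. Empty private sets are omitted.

The names of the elements and sets do not depend on the secret words. The private sets cover exactly the unmarked cells, and $K$ public sets cover all the marked cells. Thus $k^*\le K+L$. Every cell is at all times either wholly covered or wholly uncovered.

Let $G_j=Y_j\cup\dots\cup Y_L$. In a group of level $l\ge j$, exactly $P_{l-j}$ words agree with the secret word in their first $j-1$ letters. Therefore
$$|G_j|=M\sum_{l=j}^L(P_{l-j}-1)W^{L-l}\le AMW^{L-j}.\tag{1}$$
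Let $\theta_j$ be the step at which the first element of $G_j$ arrives, with $\theta_j=|C|+1$ if $G_j$ is empty. Then $\theta_1\le\dots\le\theta_L$. Define:

- $N_j$, the number of marked cells of level $j$ covered before step $\theta_j$;
- $X_j$, the number of critical elements that arrive in marked cells of level $j$ before step $\theta_j$.

Every critical element forces a new choice, so $\sum_jX_j\le k$.

*Waiting is expensive.* We claim that
$$\mathbf E[M-N_j]\le\frac{AM}{R}\,\mathbf E[X_j].\tag{2}$$
If $G_j$ is empty, then $N_j=M$ and the claim holds. Otherwise, condition on the secret words and on the past before a step $t\le\theta_j$. Let $v_t$ be the number of uncovered marked cells of level $j$, and let $w_t$ be the total remaining weight. No element of these cells or of $G_j$ has arrived.

Step $t$ contributes to $X_j$ with probability $Rv_tW^{L-j}/w_t$. With probability $|G_j|/w_t$ we have $\theta_j=t$, and in that case $M-N_j=v_t$. Summing over $t$,
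$$\mathbf E[M-N_j]=\sum_t\mathbf E\Big[\mathbf 1_{\{t\le\theta_j\}}\frac{v_t|G_j|}{w_t}\Big]=\frac{|G_j|}{RW^{L-j}}\,\mathbf E[X_j].$$
Now (1) gives (2).

*Covering in advance is expensive.* Write $\sigma_t$ for the element arriving at step $t$. Consider a cell counted by $N_j$, first covered at step $t<\theta_j$. If $\sigma_t$ lies in this cell, then $\sigma_t$ is counted by $X_j$. Otherwise none of $\sigma_1,\dots,\sigma_t$ lies in it, and we say that the cell is *guessed* at step $t$. If $\Gamma$ is the total number of guessed cells, then
$$\sum_jN_j\le k+\Gamma.\tag{3}$$

Fix a step $t$, and let $i$ be the least index with $\theta_i>t$. Only cells of levels $j\ge i$ can be guessed at this step, and none can be if there is no such index. Condition on the following data:

- the algorithm's random bits and the arrivals $\sigma_1,\dots,\sigma_t$;
- the *type* of each of these elements, that is, either "marked" or the index of its private set (the types determine $i$);
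- all letters in positions less than $i$ of all the secret words.

These data determine $Y_1,\dots,Y_{i-1}$, and no other private set has been revealed. So they determine the sets chosen at step $t$.

Take a group of level $j\ge i$ in which no marked element has arrived. There are $P_{j-i}$ cells extending the known prefix of its secret word. Each is marked or lies in $G_i$, so none of their elements has arrived. Replacing the secret word by another extension of the prefix preserves the types and weights of $\sigma_1,\dots,\sigma_t$, as well as the total weight of $C$. It therefore preserves the probability of this sequence of arrivals. Thus the marked cell is conditionally uniform among these $P_{j-i}$ cells.

It follows that a public set chosen at step $t$ guesses at most $\sum_{j\ge i}q/P_{j-i}\le qB$ cells in conditional expectation. A private set guesses none. Summing over the chosen sets and over the steps gives
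$$\mathbf E[\Gamma]\le qB\,\mathbf E[k].\tag{4}$$

Finally, by (2), (3) and (4),
$$LM=\sum_j\mathbf E[M-N_j]+\sum_j\mathbf E[N_j]\le\Big(\frac{AM}R+1+qB\Big)\mathbf E[k].$$
Dividing by $q$ gives the claimed bound on average over the secret words, and hence for some fixed choice of them. ■

To illustrate the construction, take $L=3$ and $(c_0,c_1,c_2)=(1,2,2)$. A group of level 3 has the four cells $111$, $121$, $211$ and $221$. If $121$ is marked, then $211$ and $221$ belong to $Y_1$, and $111$ belongs to $Y_2$. Initially the algorithm has four candidates for the marked cell. Revealing $Y_1$ leaves two, and revealing $Y_2$ leaves one.

Two choices of the parameters will be needed. The first is for strong bias.

**Corollary 1** *Let $L$ be an integer with $1\le L\le R$. If $n\ge R4^L/2$, then $\rho(n,R)\ge\sqrt{RL}/20$.*

**Proof.** Take $K=L$, $q=\lfloor\sqrt{R/L}\rfloor$, $W=4$, $c_0=q$, and $c_d=2$ for $d\ge1$. Then $A\le\sum_dP_dW^{-d}\le2q$ and $B\le2/q$. Consequently $AK/R\le2/q$ and $|C|\le2q^2L4^{L-1}\le R4^L/2$. Theorem 1 gives $\mathbf E[k]\ge qL^2/5$ with $k^*\le2L$. The ratio is at least $qL/10\ge\sqrt{RL}/20$. ■

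The second is for weak bias, and it loses almost nothing in the constant.

**Corollary 2** *Let $q\ge2$ and $L\ge R$ be integers. If $n\ge R(3q^3L/R)^L$, then*
$$\rho(n,R)\ge\frac{L}{(1+1/q)(1+4/q)}.$$

**Proof.** Take $K=qL$, $W=\lceil2q^3L/R\rceil$, $c_0=1$, and $c_d=q$ for $d\ge1$. Since $W\ge2q$,
$$A\le\frac{2q}W,\qquad B\le1+\frac2q,\qquad\sum_d\frac{P_d}{W^d}\le2.\tag{5}$$
Hence $AK/R\le1/q$ and $|C|\le2q^2LW^{L-1}\le RW^L\le n$. Theorem 1 gives $\mathbf E[k]\ge KL/(1+4/q)$ with $k^*\le(1+1/q)K$. ■

### 4.2. *Algorithm* `TAKE-TWO`

Call a class *discovered* once one of its elements has arrived. Its set in the optimum cover has then been revealed. Let $H\subseteq U$ consist of the uncovered elements of undiscovered classes. Both our algorithms rely on the fact that few critical elements arrive while $H$ is a large part of $U$.

**Lemma 1** *Let $\beta>0$. For any algorithm and any $R$-biased order, the expected number of critical elements that arrive when $|U\setminus H|\le\beta|H|$ is at most $(1+R\beta)k^*$.*

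**Proof.** If the inequality holds just before a step, then $p(U)\le(1+R\beta)p(H)$ at that step. An arrival in $H$ discovers a class, which happens at most $k^*$ times. Sum over the steps and take expectations. ■

On a critical element, algorithm `TAKE-TWO` first makes the choice of `GREEDY`. It then adds a set with the most uncovered elements among *all* the sets revealed so far. It runs in time polynomial in $n$ and $m$, and it needs no knowledge of $n$, $k^*$ or $R$.

**Theorem 2** *Let $\lambda=1+\max\{0,\ln(n/(Rk^*))\}$. Under any $R$-biased order, `TAKE-TWO` has competitive ratio at most $2\lambda+10\sqrt{R\lambda}$.*

**Proof.** We begin with the argument of [2, Proposition 3]. From a moment when $|U|=u>0$, at most $2\sqrt{uk^*}$ further critical elements arrive, whatever the order. Indeed, put $s=\sqrt{u/k^*}$. A critical element whose class has at least $s$ uncovered elements causes at least $s$ elements to be covered, so there are at most $u/s$ of these. Each class contains at most $s$ of the others. In particular, at most $2\sqrt R\,k^*$ critical elements arrive once $|U|\le Rk^*$.

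Now consider the critical elements that arrive while $|U|>Rk^*$. For each, let $\alpha=|U\setminus H|/|U|$ just before its arrival. Some revealed set contains at least $\alpha|U|/k^*$ uncovered elements, and the two chosen sets together cover at least that many. So $|U|$ is multiplied by at most $e^{-\alpha/k^*}$. The values $\alpha$, omitting the last, thus sum to at most $k^*(\lambda-1)$. Including the last, they sum to at most $k^*\lambda$.

Put $\beta=\sqrt{\lambda/R}$. By Lemma 1, in expectation at most $(1+R\beta)k^*$ of these elements arrive when $|U\setminus H|\le\beta|H|$. Each of the others has $\alpha>\beta/(1+\beta)$, so there are at most $(1+1/\beta)\lambda k^*$ of them.

Altogether, the expected number of critical elements is at most
$$\big(1+\lambda+2\sqrt{R\lambda}+2\sqrt R\big)k^*\le\big(\lambda+5\sqrt{R\lambda}\big)k^*.$$
Each costs at most two sets. ■

### 4.3. *Algorithm* `TAKE-BATCH`

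To go below $\log n$ we choose many sets together, once enough critical elements have arrived to justify the expense. The next algorithm knows $R$, but neither $n$ nor $k^*$. It uses the nondecreasing functions
$$\phi(x)=\max\{e^{10},(\ln x)/R\},\qquad q(x)=\ln\phi(x),\qquad W(x)=\frac{\phi(x)}{q(x)^3}>20.$$
An element is *seen* if it belongs to a revealed set. Let $\hat n$ be the current number of seen elements.

Algorithm `TAKE-BATCH` works in phases. Let $U_0$ be the set of elements that were uncovered when the current phase began, and let $V$ be the part of $U_0$ seen so far. The algorithm knows $V$. On the $t$-th critical element $\sigma$ of the phase, it proceeds as follows.

1. Find a smallest family $\mathcal B$ of revealed sets whose addition would cover $\sigma$ and leave at most $|V|/W(\hat n)$ elements of $V$ uncovered.
2. If $|\mathcal B|\le q(\hat n)\,t$, add $\mathcal B$ and end the phase. Otherwise add any one set containing $\sigma$.

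**Theorem 3** *On instances with at most $n$ elements, under $R$-biased orders, `TAKE-BATCH` has competitive ratio at most*
$$(1+o(1))\,\frac{\ln n}{\ln((\ln n)/R)}\qquad\text{as }(\ln n)/R\to\infty.$$

**Proof.** Suppose first that $|C|=n$. Write $q=q(n)$, $W=W(n)$, $q'=q(n/2)$ and $W'=W(n/2)$.

Call a critical element *early* if $|H|>|U_0|/W$ just before its arrival, and *late* otherwise. Since $H$ only shrinks, the early elements of a phase precede its late ones. By Lemma 1 with $\beta=W-1$, the expected total number of early elements is at most $RWk^*$.

Consider a late element $\sigma$. Take $H$ just before its arrival, and let $Z$ be the set of elements still unseen just after. Then $Z\subseteq H$ and $V=U_0\setminus Z$. In particular $|Z|\le|U_0|/W\le n/2$, so $n/2\le\hat n\le n$.

The optimum sets of the discovered classes, including the class of $\sigma$, are all revealed. Adding them would cover $\sigma$, and the number of elements of $V$ left uncovered would be at most
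$$|H|-|Z|\le\frac{|U_0|-|Z|}{W}\le\frac{|V|}{W(\hat n)}.$$
Hence $|\mathcal B|\le k^*$. If $\sigma$ does not end the phase, it follows that $t<k^*/q'$. If it does, it costs at most $k^*$ sets, and the number of elements of $C$ left uncovered is at most
$$\frac{|V|}{W'}+|Z|\le\frac{2|U_0|}{W'}.\tag{6}$$

A phase without late elements costs at most $q+1$ times the number of its early elements. A phase with a late element costs at most the number of its early elements plus $(1+1/q')k^*$. Every completed phase of the second sort satisfies (6), so there are at most $1+\ln n/\ln(W'/2)$ phases of that sort. Therefore
$$\frac{\mathbf E[k]}{k^*}\le(q+1)RW+\Big(1+\frac1{q'}\Big)\Big(1+\frac{\ln n}{\ln(W'/2)}\Big).\tag{7}$$

Put $\xi=(\ln n)/R$, and note that $\phi(n/2)\ge\xi-1$. As $\xi\to\infty$, the first term of (7) is $O(R\xi/\ln^2\xi)$. Also $q'\to\infty$ and $\ln(W'/2)=(1-o(1))\ln\xi$. So (7) is at most $(1+o(1))R\xi/\ln\xi$, uniformly in $R$.

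For bounded $\xi$, the bound (7) is $O(R)$. Since $\xi/\ln\xi$ is eventually increasing and unbounded, the asymptotic bound also covers instances with fewer than $n$ elements. ■

We can now prove the main result.

**Theorem 4** *Let $1\le R\le n$ and $\Lambda=\ln(en/R)$. Then, with absolute implied constants,*
$$\rho(n,R)=\Theta\Big(\sqrt{R\Lambda}+\frac{\Lambda}{\ln(2+\Lambda/R)}\Big).$$
*Moreover, as $\Lambda/R\to\infty$ (equivalently, for $R=o(\log n)$),*
$$\rho(n,R)=(1+o(1))\,\frac{\Lambda}{\ln(\Lambda/R)}.$$

**Proof.** Put $y=\Lambda/R$, and first let $y\to\infty$. Then $\ln n=\Lambda+\ln R-1=(1+o(1))\Lambda$, so Theorem 3 gives the upper bound in the second assertion. For the lower bound, take
$$q=\lceil\ln y\rceil,\qquad L=\Big\lfloor\frac{\Lambda-1}{\ln(3q^3y)}\Big\rfloor=(1-o(1))\frac{\Lambda}{\ln y}.$$
For large $y$ we have $R\le L\le\Lambda$, and so $R(3q^3L/R)^L\le R(3q^3y)^L\le Re^{\Lambda-1}=n$. Corollary 2 yields $\rho(n,R)\ge(1-o(1))L$.

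This proves the second assertion. Since $\sqrt{R\Lambda}=\Lambda/\sqrt y$, it also proves the first whenever $y$ exceeds some absolute constant $y_0$.

If $y\le y_0$, then $\Lambda=O(\sqrt{R\Lambda})$, and we must show that $\rho(n,R)=\Theta(\sqrt{R\Lambda})$. Theorem 2 gives the upper bound, because $\lambda\le\Lambda$. If $R<2$, then $\sqrt{R\Lambda}$ is bounded and the lower bound is trivial. Otherwise, an order with bias $R/2$ is also $R$-biased, and we apply Corollary 1 with bias $R/2$ and
$$L=\min\{\lfloor R/2\rfloor,\ 1+\lfloor\log_4(n/R)\rfloor\}.$$
Its size condition holds because $R4^{L-1}\le n$. Since $R\ge\Lambda/y_0$, we have $L=\Omega(\Lambda)$, and the lower bound follows. ■

### 4.4. *Some remarks about running time and the number of sets*

Algorithm `TAKE-BATCH` solves hard subproblems, and this appears unavoidable. Dinur and Steurer [3] proved that, for every $\epsilon>0$, approximating set-covering within $(1-\epsilon)\ln n$ is **NP**-hard. An on-line algorithm can be run off-line on several independent random orders, keeping the best cover. By Markov's inequality, no polynomial-time algorithm then has ratio $(1-\epsilon)\ln n$, even for $R=1$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. If $\mathbf{NP}\not\subseteq\mathbf{BPP}$, this and Theorem 4 show that `TAKE-TWO` is optimum among polynomial-time algorithms, up to a constant factor, for all $1\le R\le n$.

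Like the construction in [2], ours may use very many sets. For the uniformly random order, polynomially many suffice.

**Proposition 3** *Fix $0<\epsilon<1$ and let $n$ be large. Under the uniformly random order, every randomized algorithm has ratio at least $(1-\epsilon)\ln n/\ln\ln n$ on instances with at most $n$ elements and $n^{O(1/\epsilon)}$ sets.*

**Proof.** Let $q=\lceil6/\epsilon\rceil$, and let $L$ be the largest integer with $(2q^3L)^L\le n$. Then $L=(1+o(1))\ln n/\ln\ln n$. In Theorem 1 take $R=1$, $K=qL$, $W=2q^3L$ and
$$(c_0,c_1,c_2,c_3,\dots)=(1,q,L,1,\dots,1).$$
Now $P_d=qL$ for $d\ge2$, and the inequalities (5) still hold. As in Corollary 2, we get $|C|\le W^L\le n$ and a ratio of at least $(1-5/q)L$. Each level has at most $q^3L^2$ cells, so there are at most $L+(q^3L^2)^{qL}\le L+n^{2q}$ sets. ■

## 5. Discussion

The $\sqrt n$ bound of [2] depends on strong control over the arrival order. By Theorem 4, the optimum ratio is $o(\sqrt n)$ whenever $R=o(n)$. It is $o(\log n)$ exactly when $R=o(\log n)$, and it reaches $(1+o(1))\ln n/\ln\ln n$ for the uniformly random order.

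It is observed in [2] that their models also apply to minimum dominating set. In model $\mathcal M_2$, an arriving vertex reveals its own closed neighborhood and those of its neighbors.

**Corollary 3** *In this model, with vertices arriving in uniformly random order and no limit on running time, the optimum ratio for dominating set on graphs with at most $n$ vertices is $\Theta(\log n/\log\log n)$.*

**Proof.** The upper bound follows from Theorem 3. For the lower bound, take the random instance of Proposition 3 with $\epsilon=1/2$. Its numbers $n_0$ of elements and $m$ of sets, and all names, are independent of the secret words.

Form a clique with one vertex per set. For each element add $2n_0m$ copies, each adjacent to the sets containing that element. This graph has $n_0^{O(1)}$ vertices and a dominating set of size $k^*$. Let $\mathcal E$ be the event that every element has a copy arriving before all the clique vertices. A union bound gives $\Pr[\mathcal E]\ge1/2$.

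Conditionally on $\mathcal E$, the order in which the elements first appear is uniform. By symmetry, it is independent of the pattern of arrivals obtained by renaming each element by its rank in that order. A set-covering algorithm can therefore sample this pattern itself and simulate a dominating-set algorithm until every element has appeared. During the simulation, each copy reveals only what its element reveals.

Replacing every chosen copy by a set containing its element gives an on-line cover. Its expected size is at most twice the unconditional expected size of the dominating set. Proposition 3 completes the proof. ■

Two questions remain open. We have not determined the leading constant of $\rho(n,R)$ when $R=\Omega(\log n)$. We also do not know whether an algorithm that is not told $R$ can attain the bounds of Theorem 4 for all $R$ at once.
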